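# A Fractional Inertial Viscosity Algorithm for Sectorial Nonexpansive Mappings: The Optimal Residual Exponent and an Application to Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thongpaen, Inthakon, Leerapun and Suantai proved strong convergence, without a rate, of an inertial viscosity method for two countable families of nonexpansive mappings. We determine how far such methods can be accelerated. We grade nonexpansive mappings by an angle $\theta\in[0,\pi/2]$. Proximity operators admit the angle $0$, forward–backward operators with step $1/L$ admit $\pi/6$, and every nonexpansive mapping admits $\pi/2$. For a finite or countable family with a common fixed point and a known common angle $\theta$, we give an algorithm that converges strongly to the viscosity solution. The smallest weighted residual among its iterates $N/2,\dots,N$ is $O(N^{-(1-\theta/\pi)})$, and it is $o(N^{-(1-\theta/\pi)})$ on each fixed problem. No NST-condition or error bound is assumed. In infinite dimensions, no deterministic method using only evaluations of the mappings has a better worst-case order on this class, even for two affine mappings. For bilevel problems with several composite inner problems that share a minimizer, we obtain the best-iterate inner gap $o(N^{-5/3})$ using only their forward–backward operators with steps $1/L$.

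**Keywords:** common fixed point; nonexpansive mappings; viscosity approximation; sectorial operators; accelerated algorithm; convex bilevel optimization

## 1. Introduction

A classifier is often required to fit several data sets, for instance the records of different hospitals. When many classifiers do so, a second criterion selects one of them. This leads to the problem

$$\min_{x\in\Gamma}\mathcal F(x), \tag{1}$$

where $\mathcal F$ is smooth and strongly convex on a real Hilbert space $\mathcal H$, and $\Gamma$ is the set of common solutions of the convex inner problems

$$\min_x\{\phi_i(x)+\psi_i(x)\},\qquad i=1,\dots,n. \tag{2}$$

Each inner problem is a fixed point problem for a nonexpansive forward–backward operator. Thus (1) is a case of finding $x^\star=P_\Gamma f(x^\star)$, where $f$ is a contraction and $\Gamma$ is a set of common fixed points.

In 2017, Sabach and Shtern [1] treated one inner problem by the viscosity method of Moudafi [2] and Xu [3].

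> **Algorithm 1** BiG-SAM
>
> Compute $x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)Tx_k$.

They proved $\|x_k-Tx_k\|=O(1/k)$. For one nonexpansive mapping this order is optimal [4,5].

In 2022, Thongpaen et al. [6] considered two countable families $\{T_k\}$ and $\{S_k\}$.

> **Algorithm 2** IVAM
>
> Choose $\mu_k$ with $\mu_k\|x_k-x_{k-1}\|=o(\alpha_k)$ and compute
> $$z_k=x_k+\mu_k(x_k-x_{k-1}),\qquad y_k=\beta_kz_k+(1-\beta_k)T_kz_k,$$
> $$w_k=\xi_ky_k+(1-\xi_k)S_ky_k,\qquad x_{k+1}=\alpha_kf(w_k)+(1-\alpha_k)w_k.$$

Their main theorem asserts that $x_k\to x^\star$ when both families satisfy the NST\*-condition. (Its printed hypotheses include both $\alpha_k>a>0$ and $\alpha_k\to0$. We read it without the first.) Acceleration is supported there by experiments only.

For a family $\{T_i\}$ with positive weights $w_i$ summing to one, a natural measure of accuracy is

$$r(x)=\Big(\sum_iw_i\|x-T_ix\|^2\Big)^{1/2}. \tag{3}$$

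Algorithm 1, applied to Bruck's average $\sum_iw_iT_i$ [7], gives $r(x_k)=O(k^{-1/2})$ by inequality (9) below. Recently, Barros et al. [8] and Sulaver [9] obtained rates for families under Hölder error bounds. The latter paper also proves strong convergence without an NST-condition. Faster rates without error bounds are known when a single convex objective is available [10,11]. In particular, Shehu [12] obtained an $o(k^{-2})$ gap together with strong convergence, for one composite inner problem and $\mathcal F=\frac12\|\cdot-a\|^2$. However, an average of forward–backward operators is in general neither a gradient step nor a forward–backward operator, so these analyses do not apply to it.

This motivates us to ask which property of the mappings governs acceleration. We introduce *$\theta$-sectorial* mappings, a scale of classes whose last member, $\theta=\pi/2$, consists of all nonexpansive mappings. For $\theta$-sectorial families with a common fixed point, we prove the following.

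1. An algorithm that is given $\theta$ and a contraction constant of $f$ converges strongly to $x^\star$, and $\min_{N/2\le k\le N}r(x_k)=O(N^{-(1-\theta/\pi)})$ (Theorem 1).
2. For every $\theta$, this worst-case order is optimal among deterministic methods that only evaluate the mappings, when $\dim\mathcal H=\infty$ (Theorem 2).

The contribution lies in the range $0<\theta<\pi/2$. There, to our knowledge, no order better than $N^{-1/2}$ was known for such methods on families of two or more nonlinear mappings without an error bound.

Several ideas come from earlier work. For one linear equation, the influence of a spectral angle on polynomial acceleration is classical [13]. Sector bounds for products of linear projections appear in [14,15], and angle-boundedness [16] is an earlier, different, nonlinear notion of angle. Our key lemma combines the multipliers of Zames and Falb [17], used in optimization in [18], with Kato's observation that fractional powers of accretive operators are sectorial [19]. The algorithm couples two sequences as Nesterov's method does [10], with a correction in the spirit of Popov [20]. The lower bound uses a resisting oracle [21], a geometric solution as in [10], and the shifted Grünwald matrix [22].

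Section 2 collects the tools and introduces sectorial mappings. Section 3 contains the algorithm, its analysis and the lower bound. Section 4 treats problem (1), and Section 5 concludes.

## 2. Preliminaries

We write $\operatorname{Fix}(T)$ for the fixed point set of $T:\mathcal H\to\mathcal H$. With $G=I-T$, the mapping $T$ is nonexpansive if and only if

$$\|Gx-Gy\|^2\le2\langle Gx-Gy,x-y\rangle\qquad\forall x,y. \tag{4}$$

If $\Gamma$ is nonempty, closed and convex and $f$ is a contraction, then $P_\Gamma f$ has a unique fixed point $x^\star$. It is characterized by $x^\star\in\Gamma$ and

$$\langle f(x^\star)-x^\star,x-x^\star\rangle\le0\qquad\forall x\in\Gamma. \tag{5}$$

Below, $\psi$ and $\psi_i$ are proper, convex and lower semicontinuous. We have $u=\operatorname{prox}_\psi(x)$ if and only if $x-u\in\partial\psi(u)$. If $\phi$ is convex with an $L$-Lipschitz gradient, $L>0$, then

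$$\tfrac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\tfrac L2\|y-x\|^2. \tag{6}$$

These facts can be found in [23].

**Lemma 1** ([23])**.** *If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

**Lemma 2** (von Neumann [24])**.** *Let $\chi$ be holomorphic on the open unit disc with $\operatorname{Re}\chi\ge0$. If $W$ is a nilpotent matrix with $\|W\|\le1$, then $\chi(W)+\chi(W)^*$ is positive semidefinite.*

**Proposition 1** ([1])**.** *Let $\mathcal F$ be $\rho$-strongly convex with an $L_{\mathcal F}$-Lipschitz gradient, and let $0<\sigma\le2/(L_{\mathcal F}+\rho)$. Then $I-\sigma\nabla\mathcal F$ is a contraction with constant $\big(1-2\sigma\rho L_{\mathcal F}/(\rho+L_{\mathcal F})\big)^{1/2}$.*

For $\theta\in[0,\pi/2]$, let $\Sigma_\theta=\{te^{i\varphi}:t\ge0,\ |\varphi|\le\theta\}$. This is a convex cone, and for $t\ge0$,

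$$|\zeta-t|\le t\sin\theta\ \Longrightarrow\ \zeta\in\Sigma_\theta. \tag{7}$$

A bounded linear operator $B$ on a real Hilbert space *has angle $\theta$* if $\langle Bu,u\rangle\in\Sigma_\theta$ for every $u$ in the complexified space. We introduce the following nonlinear counterpart.

**Definition 1.** *A mapping $T:\mathcal H\to\mathcal H$, with $G=I-T$, is **$\theta$-sectorial** if there are a real Hilbert space $\mathcal K$, an operator $B$ of angle $\theta$ on $\mathcal K$, and maps $g:\mathcal H\to\mathcal K$ and $h:\mathcal H\to\mathbb R$ such that, for all $x,y$,*

$$h(y)\ge h(x)+\langle Gx,y-x\rangle+\langle Bg(x),g(x)-g(y)\rangle, \tag{S1}$$

$$\|Gx-Gy\|^2\le2\langle B(g(x)-g(y)),g(x)-g(y)\rangle. \tag{S2}$$

The classes increase with $\theta$. The objects $B,g,h$ are used only in the analysis.

**Proposition 2.** *Every $\theta$-sectorial mapping is nonexpansive. Moreover:*

1. *Every nonexpansive mapping is $\pi/2$-sectorial.*
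2. *A nonexpansive affine mapping $Tx=x-Bx+b$, where $B$ has angle $\theta$, is $\theta$-sectorial.*
3. *If $\phi$ is as in (6) and $0<\lambda\le2/L$, then $\operatorname{prox}_{\lambda\psi}(I-\lambda\nabla\phi)$ is $\arcsin(\sqrt{\lambda L}/2)$-sectorial.*
4. *A composition of $m$ proximity operators is $\big(\frac\pi2-\frac\pi{m+1}\big)$-sectorial.*
5. *If $M$ has angle $\theta$, then $(I+\partial\psi+M)^{-1}$ is $\theta$-sectorial.*

**Proof.** Adding (S1) for $(x,y)$ and $(y,x)$ and using (S2) gives (4).

(1) Take $g(x)=(x,Gx)$, $B(u,v)=\frac12(v,v-u)$ and $h(x)=\frac12\langle Gx,x\rangle-\frac14\|Gx\|^2$. Then $\operatorname{Re}\langle B(u,v),(u,v)\rangle=\frac12\|v\|^2$, which gives the angle and (S2). After expansion, (S1) is (4).

(2) Take $g(x)=x$ and $h(x)=-\langle b,x\rangle$. Then (S1) is an equality and (S2) is (4).

(3) Put $\nu=\lambda L$ and $u_x=\lambda\nabla\phi(x)$. By (6) and $Gx-u_x\in\lambda\partial\psi(Tx)$,

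$$\lambda\phi(y)-\tfrac{\|u_y\|^2}{2\nu}\ge\lambda\phi(x)-\tfrac{\|u_x\|^2}{2\nu}+\langle u_x,y-x\rangle+\tfrac1\nu\langle u_x,u_x-u_y\rangle,$$

$$\lambda\psi(Ty)\ge\lambda\psi(Tx)+\langle Gx-u_x,y-x\rangle+\langle Gx-u_x,Gx-Gy\rangle.$$

Their sum is (S1) with $g(x)=(u_x,Gx)$ and $B(u,v)=(u/\nu,v-u)$. The form of $B$ equals $t-\langle u,v\rangle$, where $t=\|u\|^2/\nu+\|v\|^2$. Since $|\langle u,v\rangle|\le t\sqrt\nu/2$, (7) gives the angle. On real vectors the form is at least $(1-\nu/4)\|v\|^2\ge\frac12\|v\|^2$, which gives (S2).

(4) Put $g_0=0$ and $g_l(x)=x-\operatorname{prox}_{\psi_l}\cdots\operatorname{prox}_{\psi_1}(x)$. Then $g_m=G$ and $g_l(x)-g_{l-1}(x)\in\partial\psi_l(x-g_l(x))$. Adding the $m$ subgradient inequalities gives (S1) with

$$g=(g_1,\dots,g_m),\qquad h(x)=\sum_l\psi_l(x-g_l(x)),\qquad(Bu)_l=u_l-u_{l-1}\quad(u_0=0).$$

The adjacency matrix of a path on $m$ vertices has norm $2\cos\frac\pi{m+1}$. Hence $|\sum_l\langle u_{l-1},u_l\rangle|\le\cos\frac\pi{m+1}\sum_l\|u_l\|^2$, and (7) gives the angle. For real $u$ we have $2\langle Bu,u\rangle=\|u_m\|^2+\sum_l\|u_l-u_{l-1}\|^2$, which gives (S2).

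(5) Use $Gx-MTx\in\partial\psi(Tx)$, and take $h=\psi\circ T$, $g(x)=(Gx,Tx)$ and $B(u,v)=(u,Mv)$. □

## 3. Main Results

Throughout this section, $\{T_i\}_{i\in J}$ is a finite or countable family of $\theta$-sectorial mappings with $\Gamma=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. The weights $w_i>0$ sum to one, and $f:\mathcal H\to\mathcal H$ is a contraction with constant $\gamma\in[0,1)$.

Put $\beta=1-2\theta/\pi\in[0,1]$, and define $b_m$ by

$$(1-\zeta)^\beta=1-\sum_{m\ge1}b_m\zeta^m.$$

Thus $b_1=\beta$ and $b_{m+1}=b_m(m-\beta)/(m+1)\ge0$. The $b_m$ sum to one if $\beta>0$, and they all vanish if $\beta=0$. Set $s_0=1$, $a_0=c_0=0$ and, for $k\ge1$,

$$s_k=1+(1-\gamma)k,\qquad a_k=s_kk^\beta,\qquad c_k=s_kk^{2\beta},\qquad\Lambda_k=\sum_{j=1}^{k-1}b_{k-j}c_j.$$

> **Algorithm 3** Fractional Inertial Viscosity Method
>
> **Input.** Take $z_1\in\mathcal H$, $y_0=z_1$, $\eta=1/192$ and $\alpha_k=1/s_k$. Choose finite sets $J_k\subset J$ whose omitted weights $\tau_k=\sum_{i\notin J_k}w_i$ satisfy $\sum_kk^\beta\tau_k\le1$. If $J$ is finite, one may take $J_k=J$.
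>
> **Step $k\ge1$.** Compute
> $$\begin{aligned}
> y_k&=\alpha_kf(z_k)+(1-\alpha_k)z_k,\\
> v_k&=y_k+\tfrac{a_{k-1}}{a_k}(z_k-y_{k-1}),\\
> x_k&=\frac{6a_kv_k+\sum_{j=1}^{k-1}b_{k-j}c_jx_j}{6a_k+\Lambda_k},\\
> d_k&=\textstyle\sum_{i\in J_k}w_i(x_k-T_ix_k),\\
> z_{k+1}&=y_k-\eta k^\beta d_k.
> \end{aligned}$$

We first record that

$$0\le c_k-\Lambda_k\le5a_k. \tag{8}$$

This is clear for $\beta=0$. For $\beta>0$, put $c_j=0$ for $j\le0$, so that $c_k-\Lambda_k=\sum_{m\ge1}b_m(c_k-c_{k-m})\ge0$. For $m<k$ we have $c_{k-m}/c_k\ge(1-m/k)^3$. Hence, for all $m\ge1$,

$$c_k-c_{k-m}\le c_k\min\{1,3m/k\}\le\tfrac53c_k(1-e^{-3m/k}).$$

Summing against $b_m$ gives $c_k-\Lambda_k\le\frac53c_k(1-e^{-3/k})^\beta\le5a_k$.

For $p\in\Gamma$, define $\Delta_p(x)=\sum_iw_i\langle x-T_ix,x-p\rangle$. This series and (3) converge, since $\|x-T_ix\|\le2\|x-p\|$. By (4),

$$r(x)^2\le2\Delta_p(x). \tag{9}$$

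For $u=(u_1,\dots,u_N)$ and $u_0=0$, define

$$\begin{aligned}E(u)&=\sum_{k=1}^N\big(c_k\|u_k\|^2-c_{k-1}\langle u_k,u_{k-1}\rangle\big)\\&=\frac{c_N}2\|u_N\|^2+\frac12\sum_{k=1}^N\big(c_{k-1}\|u_k-u_{k-1}\|^2+(c_k-c_{k-1})\|u_k\|^2\big).\end{aligned} \tag{10}$$

Since $\{c_k\}$ increases, $E$ is a convex quadratic form with

$$\tfrac12c_N\|u_N\|^2\le E(u)\le2\sum_{k=1}^Nc_k\|u_k\|^2. \tag{11}$$

The next lemma is the only place where the angle enters the convergence proof.

**Lemma 3.** *Let $T$ be $\theta$-sectorial, $G=I-T$ and $p\in\operatorname{Fix}(T)$. For arbitrary $x_1,\dots,x_N\in\mathcal H$,*

$$\sum_{k=1}^N\Big\langle Gx_k,\ c_k(x_k-p)-\sum_{j<k}b_{k-j}c_j(x_j-p)\Big\rangle\ge\frac18E(Gx_1,\dots,Gx_N). \tag{12}$$

**Proof.** For $\beta=0$ this follows from (4) and (11). Let $\beta>0$, so that $\theta<\pi/2$.

*Step 1: removing $h$.* Replace $g$ by $g-g(p)$, and $h$ by $h-h(p)+\langle Bg(p),g-g(p)\rangle$. This preserves (S1) and (S2), so we may assume $g(p)=0$ and $h(p)=0$. Then (S1) with $x=p$ gives $h\ge0$. Write $g_k=g(x_k)$ and $h_k=h(x_k)$. By (S1),

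$$\langle Gx_k,x_k-p\rangle\ge h_k+\langle Bg_k,g_k\rangle,\qquad\langle Gx_k,x_k-x_j\rangle\ge h_k-h_j+\langle Bg_k,g_k-g_j\rangle.$$

Multiply these by $c_k-\Lambda_k\ge0$ and $b_{k-j}c_j\ge0$, respectively, and sum over $k\le N$ and $j<k$. The total coefficient of $h_j$ is $c_j(1-\sum_{m\le N-j}b_m)\ge0$. Hence the left side of (12) is at least

$$X=\sum_k\Big\langle Bg_k,\ c_kg_k-\sum_{j<k}b_{k-j}c_jg_j\Big\rangle.$$

Put $u_k=\sqrt{c_k}\,g_k$. Let $W$ be the $N\times N$ matrix whose only nonzero entries are $W_{k,k-1}=\sqrt{c_{k-1}/c_k}$ for $2\le k\le N$. It is a nilpotent contraction, and $(W^m)_{k,k-m}=\sqrt{c_{k-m}/c_k}$. Therefore

$$X=\sum_{k,j}\big[(I-W)^\beta\big]_{kj}\langle Bu_k,u_j\rangle.$$

*Step 2: a scalar inequality.* We claim that

$$\chi_\pm(\zeta)=(1\pm i\tan\theta)(1-\zeta)^\beta-\tfrac14(1-\zeta)$$

have nonnegative real part on the unit disc. They are continuous on the closed disc, so it suffices to check the circle. There $|1-\zeta|=2\sin t$ and, for $\zeta\ne1$, $|\arg(1-\zeta)|=\frac\pi2-t$, with $t\in[0,\frac\pi2]$. Since $\theta=(1-\beta)\frac\pi2$, the real part of the first term is at least

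$$(2\sin t)^\beta\,\frac{\cos\big(\beta(\frac\pi2-t)+\theta\big)}{\cos\theta}=(2\sin t)^\beta\frac{\sin\beta t}{\sin(\beta\pi/2)}\ge\sin t\cdot\frac{2t}\pi\ge\frac2\pi\sin^2t.$$

Here we used the concavity of the sine. As $\frac14\operatorname{Re}(1-\zeta)=\frac12\sin^2t$, the claim follows.

*Step 3: the operator inequality.* On the complexification of $\mathcal K$, write $B=B_1+iB_2$ with $B_1,B_2$ self-adjoint. Put $P_\pm=\frac12(B_1\pm\cot\theta\,B_2)$, or $P_\pm=\frac12B$ if $\theta=0$. Since $B$ has angle $\theta$, both operators are positive semidefinite. They satisfy

$$B_1=P_++P_-,\qquad B=(1+i\tan\theta)P_++(1-i\tan\theta)P_-.$$

With $Y=\sum_{k,j}(I-W)_{kj}\langle B_1u_k,u_j\rangle$, we obtain

$$X-\tfrac14Y=\sum_\pm\sum_{k,j}\chi_\pm(W)_{kj}\langle P_\pm u_k,u_j\rangle.$$

Each Gram matrix $(\langle P_\pm u_k,u_j\rangle)_{k,j}$ is a sum of matrices of the form $(\overline{\xi_k}\xi_j)_{k,j}$. By Step 2 and Lemma 2, the right side has nonnegative real part. Thus $X\ge Y/4$.

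Finally, $Y$ is the form (10) evaluated at $(g_1,\dots,g_N)$ in the semi-inner product $\langle B_1\cdot,\cdot\rangle$. Apply (S2) to each square in the second line of (10), using $Gp=0$ and $g(p)=0$. This gives $Y\ge\frac12E(Gx_1,\dots,Gx_N)$. □

For $p\in\Gamma$, put

$$R_p=\max\Big\{\|z_1-p\|,\frac{\|f(p)-p\|}{1-\gamma}\Big\},$$

$$\Phi_N(p)=s_N\|z_{N+1}-p\|^2+\frac\eta6\sum_{k=1}^Na_k\Delta_p(x_k)+\eta^2\Big(c_Nr(x_N)^2+\sum_{k=1}^Nc_k\|d_k\|^2\Big).$$

**Lemma 4.** *The sequences $\{x_k\},\{y_k\},\{v_k\},\{z_k\}$ of Algorithm 3 are bounded. For all $p\in\Gamma$ and $N\ge1$,*

$$\Phi_N(p)\le2s_NR_p^2, \tag{13}$$

$$\Phi_N(p)\le R_p^2+2\sum_{k=1}^N\langle f(p)-p,y_k-p\rangle+R_p^2\sum_{k=1}^Na_k\tau_k. \tag{14}$$

**Proof.** Sums over $k$ run from $1$ to $N$. Write $\Delta_k=\Delta_p(x_k)$ and $D_k=\sum_{i\in J}w_i(x_k-T_ix_k)$. The definition of $x_k$ gives

$$6a_k(v_k-p)=\Big[c_k(x_k-p)-\sum_{j<k}b_{k-j}c_j(x_j-p)\Big]+(6a_k+\Lambda_k-c_k)(x_k-p).$$

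The last coefficient is at least $a_k$, by (8). Apply Lemma 3 to each $T_i$ and average with the weights $w_i$. Estimate half of the resulting right side by the convexity of $E$, and the other half by (11). We get

$$6\sum a_k\langle D_k,v_k-p\rangle\ge\sum a_k\Delta_k+\tfrac1{16}E(D)+\tfrac1{32}c_Nr(x_N)^2.$$

By Cauchy–Schwarz and (9), $\delta_k=D_k-d_k$ satisfies $\|\delta_k\|^2\le2\tau_k\Delta_k$. Using (11), $c_k\tau_k\le a_k$ and Young's inequality, we have

$$E(D)\ge\tfrac12E(d)-E(\delta)\ge\tfrac12E(d)-4\sum a_k\Delta_k,$$

$$6\langle\delta_k,v_k-p\rangle\le\tfrac14\Delta_k+72\tau_k\|v_k-p\|^2.$$

Put $V=\sum a_k\tau_k\|v_k-p\|^2$. Since $6\eta=1/32$, it follows that

$$6\sum a_k\langle d_k,v_k-p\rangle\ge\tfrac12\sum a_k\Delta_k+6\eta\big(E(d)+c_Nr(x_N)^2\big)-72V.$$

With $d_0=0$, the inertial step gives

$$a_k(y_k-v_k)=\eta c_{k-1}d_{k-1},\qquad s_{k-1}\|y_k-v_k\|^2\le\eta^2c_{k-1}\|d_{k-1}\|^2. \tag{15}$$

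Replacing $v_k$ by $y_k$ therefore cancels the cross terms of $E(d)$:

$$6\sum a_k\langle d_k,y_k-p\rangle\ge\tfrac12\sum a_k\Delta_k+6\eta\Big(\sum c_k\|d_k\|^2+c_Nr(x_N)^2\Big)-72V.$$

Multiply this by $\eta/3$ and insert it in the sum of the identities

$$s_k\|z_{k+1}-p\|^2=s_k\|y_k-p\|^2-2\eta a_k\langle d_k,y_k-p\rangle+\eta^2c_k\|d_k\|^2.$$

The result is

$$\Phi_N(p)\le\|z_1-p\|^2+\sum\big(s_k\|y_k-p\|^2-s_{k-1}\|z_k-p\|^2\big)+\tfrac18V. \tag{16}$$

Since $1-(1-\gamma)\alpha_k=s_{k-1}/s_k$, we can write $y_k-p=u+\alpha_k(f(p)-p)$ with $\|u\|\le\frac{s_{k-1}}{s_k}\|z_k-p\|$. The convexity of the square, and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, give respectively the two bounds in

$$s_k\|y_k-p\|^2-s_{k-1}\|z_k-p\|^2\le\min\big\{(1-\gamma)R_p^2,\ 2\langle f(p)-p,y_k-p\rangle\big\}. \tag{17}$$

We prove (13) by induction. Suppose that it holds for all positive indices less than $N$. For $k\le N$ we then have $\|z_k-p\|^2\le2R_p^2$. Next, (17) gives $\|y_k-p\|^2\le2R_p^2$, and (15) gives $\|y_k-v_k\|^2\le2R_p^2$. Thus $\|v_k-p\|^2\le8R_p^2$, and

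$$\tfrac18V\le R_p^2\sum a_k\tau_k\le s_NR_p^2.$$

Now (16) and the first bound in (17) yield (13). The second bound yields (14). Finally, each $x_k$ is a convex combination of $v_1,\dots,v_k$, so $\{x_k\}$ is bounded too. □

We can now prove the main theorem.

**Theorem 1.** *Let $\theta\in[0,\pi/2]$, let $\{T_i\}_{i\in J}$ be a finite or countable family of $\theta$-sectorial mappings with $\Gamma\ne\emptyset$, and let $f$ be a contraction with constant $\gamma$. The sequence $\{x_k\}$ of Algorithm 3 has the following properties.*

1. *It converges strongly to $x^\star=P_\Gamma f(x^\star)$.*
2. *For every $p\in\Gamma$ and $N\ge1$,*
$$\min_{N/2\le k\le N}r(x_k)\le\min_{N/2\le k\le N}\sqrt{2\Delta_p(x_k)}\le\frac{192\,R_p}{N^{1-\theta/\pi}}.$$
3. *For $p=x^\star$, both minima are $o(N^{-(1-\theta/\pi)})$.*

**Proof.** We have $\sum_{N/2\le k\le N}a_k\ge s_NN^{1+\beta}/8$. Hence

$$\min_{N/2\le k\le N}2\Delta_p(x_k)\le\frac{96}\eta\cdot\frac{\Phi_N(p)}{s_NN^{1+\beta}}. \tag{18}$$

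Since $1+\beta=2(1-\theta/\pi)$, assertion 2 follows from (9) and (13). For the other assertions, we show that $\Phi_N(x^\star)=o(s_N)$. Put $\ell(x)=\langle f(x^\star)-x^\star,x-x^\star\rangle$ and fix $\varepsilon>0$.

*Step 1.* There is a constant $C$ such that

$$\ell(x_k)\le\varepsilon+Cr(x_k)^2\qquad\forall k. \tag{19}$$

Otherwise, boundedness gives points $x_{k_n}$ with $\ell(x_{k_n})>\varepsilon$ and $r(x_{k_n})\to0$. By Lemma 1, a weak cluster point of these lies in $\Gamma$. At that point $\ell\ge\varepsilon$, contrary to (5).

*Step 2.* Put $A_N=\sum_{k\le N}a_k$ and

$$q_{Nk}=6a_k+\Lambda_k-c_k\sum_{m\le N-k}b_m,\qquad k\le N.$$

By (8), $0\le q_{Nk}\le6a_k+\Lambda_k$. Summing the equations that define $x_1,\dots,x_N$ gives

$$6\sum_{k\le N}a_kv_k=\sum_{k\le N}q_{Nk}x_k,\qquad\sum_{k\le N}q_{Nk}=6A_N.$$

We claim that $\sum_kq_{Nk}r(x_k)^2=o(A_N)$. If $\beta>0$, then (13) gives $r(x_k)\to0$. The claim follows because $q_{Nk}/A_N\to0$ for each fixed $k$. If $\beta=0$, then $q_{Nk}=6a_k$, and the sum is $O(s_N)=o(A_N)$ by (9) and (13).

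As $\ell$ is affine, (19) now shows that $S_N=\sum_{k\le N}a_k(\ell(v_k)-2\varepsilon)\le0$ for all large $N$. Since $\{a_k\}$ increases, the quantity

$$\sum_{k\le N}(\ell(v_k)-2\varepsilon)=\frac{S_N}{a_N}+\sum_{k<N}\Big(\frac1{a_k}-\frac1{a_{k+1}}\Big)S_k$$

is bounded above. As $\varepsilon$ was arbitrary, $\limsup_N\frac1N\sum_{k\le N}\ell(v_k)\le0$.

*Step 3.* By (13), (15) and Cauchy–Schwarz,

$$\sum_{k\le N}\|y_k-v_k\|\le\Big(2s_NR_{x^\star}^2\sum_{k\le N}\frac1{s_{k-1}}\Big)^{1/2}=o(N).$$

Thus $\limsup_N\frac1N\sum_{k\le N}\ell(y_k)\le0$. Kronecker's lemma gives $\sum_{k\le N}s_kk^\beta\tau_k=o(s_N)$. Therefore (14) yields $\Phi_N(x^\star)=o(s_N)$. With (18), this proves assertion 3. It also gives $z_k\to x^\star$, hence $y_k\to x^\star$, and then $v_k\to x^\star$ by (15).

*Step 4.* Fix $\varepsilon>0$ again and put $m_k=c_k\max\{\|x_k-x^\star\|-\varepsilon,0\}$. For large $k$ we have $\|v_k-x^\star\|\le\varepsilon$, and so

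$$(6a_k+\Lambda_k)(\|x_k-x^\star\|-\varepsilon)\le\sum_{j<k}b_{k-j}m_j\le\max_{j<k}m_j.$$

Since $c_k\le6a_k+\Lambda_k$, we get $m_k\le\max_{j<k}m_j$ for large $k$. Thus $\{m_k\}$ is bounded. As $c_k\to\infty$, it follows that $\limsup_k\|x_k-x^\star\|\le\varepsilon$. This proves assertion 1. □

The setting of [6] is covered as follows.

**Corollary 1.** *Let two countable families of nonexpansive mappings have a common fixed point. List their members in one sequence, and take $w_i=2^{-i}$ and $J_k=\{1,\dots,\lceil3\log_2(2k)\rceil\}$. With $\theta=\pi/2$, Algorithm 3 converges strongly to $x^\star=P_\Gamma f(x^\star)$ and uses $O(\log k)$ evaluations in step $k$. If every member is a composition of at most $m$ proximity operators, the same holds with $\theta=\frac\pi2-\frac\pi{m+1}$, and then*

$$\min_{N/2\le k\le N}r(x_k)=o\big(N^{-\frac12-\frac1{m+1}}\big).$$

**Proof.** Here $\tau_k\le(2k)^{-3}$, so $\sum_kk^\beta\tau_k\le1$. Apply Proposition 2 and Theorem 1. □

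We now show that the exponent in Theorem 1 cannot be increased. An *$N$-round method* is a deterministic procedure that learns about the mappings only by evaluating them. In each round it evaluates them at finitely many points, chosen on the basis of the earlier rounds. After $N$ rounds it returns any point $\hat x$. For two mappings, a step of Algorithm 3 is one round and a step of Algorithm 2 is two rounds.

**Theorem 2.** *Let $\dim\mathcal H=\infty$, $\theta\in[0,\pi/2]$, $R>0$ and $N\ge1$. For every $N$-round method there are two affine $\theta$-sectorial mappings $T_+,T_-$, with a common fixed point $p$ of norm $R$, such that, for equal weights,*

$$r(\hat x)\ge\frac{\kappa_\theta R}{N^{1-\theta/\pi}}.$$

*Here $\kappa_\theta=\frac1{16}\sin\theta$ for $\theta>0$, and $\kappa_0=\frac14$.*

**Proof.** For an arbitrary orthonormal sequence $e_0,e_1,\dots$, we construct such mappings with two properties.

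- **(a)** If $1\le n\le N$ and $x\perp e_j$ for all $j\ge n$, then $T_\pm x$ are determined by $x$ and $e_0,\dots,e_n$.
- **(b)** If $x\perp e_j$ for all $j>N$, then $r(x)\ge\kappa_\theta RN^{-(1-\theta/\pi)}$.

This suffices. Fix a unit vector $e_0$. In round $n$, choose a unit vector $e_n$ orthogonal to $e_0,\dots,e_{n-1}$ and to all points queried in rounds $1,\dots,n$, and answer according to (a). At the end, choose the remaining $e_j$ orthogonal also to $\hat x$ and to all queries. The answers agree with the final mappings, and (b) applies to $\hat x$.

Write $\xi_j=\langle x,e_j\rangle$ and $\xi=(\xi_j)_{j\ge1}\in\ell^2$.

*Case 1: $\theta>0$.* Let

$$\omega(\zeta)=-\zeta^{-1}(1-\zeta)^{1+\beta}=\sum_{m\ge-1}\omega_m\zeta^m.$$

The coefficients are real and absolutely summable. Define $K$ on $\ell^2$ by

$$(K\xi)_j=\sum_{m\ge-1,\ j+m\ge1}\omega_m\xi_{j+m}.$$

For $0<t<2\pi$,

$$\omega(e^{it})=\big(2\sin\tfrac t2\big)^{1+\beta}e^{i(1-\beta)(\pi-t)/2}\in\Sigma_\theta.$$

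The modulus of this number is at most $4\sin\frac t2$, and the cosine of its argument is at least $\sin\frac t2$. Hence $|\omega|^2\le4\operatorname{Re}\omega$ on the circle. Since $K$ is a compression of the convolution operator with symbol $\omega$, Parseval's identity shows that $K$ has angle $\theta$ and that $\|K\xi\|^2\le4\langle K\xi,\xi\rangle$ for real $\xi$.

Put $q=1-\frac1{2N}$ and $\mu=(1-q)^{1+\beta}/q$. Then $q^N\ge\frac12$ and $(2N)^{-1-\beta}\le\mu\le1$. Let $\xi_j^*=R\sqrt{1-q^2}\,q^{j-1}$ and $p=\sum_{j\ge1}\xi_j^*e_j$, so that $\|p\|=R$. Since $\omega(q)=-\mu$, the vector $(K+\mu I)\xi^*$ is supported on the first coordinate.

Let $u\in\ell^2$ be the normalized restriction of $\xi^*$ to the indices $j>N$, so that $\langle\xi^*,u\rangle=Rq^N$. Define

$$B_\pm(\xi_0,\xi)=\tfrac14\big(\xi_0\pm\sqrt\mu\,\sin\theta\,\langle\xi,u\rangle,\ (K+\mu I)\xi\big),$$

and extend $B_\pm$ by zero on the orthogonal complement of the $e_j$. For complex vectors, with $t=|\xi_0|^2+\mu\|\xi\|^2$,

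$$4\langle B_\pm x,x\rangle=\langle K\xi,\xi\rangle+t\pm\sqrt\mu\,\sin\theta\,\langle\xi,u\rangle\overline{\xi_0}.$$

The last term has modulus at most $\frac t2\sin\theta$, so $B_\pm$ have angle $\theta$ by (7). For real vectors,

$$16\|B_\pm x\|^2\le2t+2\|K\xi\|^2+2\mu^2\|\xi\|^2\le8\big(\langle K\xi,\xi\rangle+\tfrac t2\big)\le32\langle B_\pm x,x\rangle.$$

By (4) and Proposition 2(2), the mappings $T_\pm x=x-B_\pm(x-p)$ are $\theta$-sectorial. Both fix $p$.

If $\xi_j=0$ for all $j\ge n$, where $n\le N$, then $\langle\xi,u\rangle=0$ and $(K+\mu I)(\xi-\xi^*)$ is supported on $1,\dots,n$. This gives (a). If $\xi_j=0$ for all $j>N$, then

$$r(x)\ge\tfrac12\|T_+x-T_-x\|=\tfrac14\sqrt\mu\,\sin\theta\,Rq^N\ge\tfrac1{16}\sin\theta\,RN^{-(1+\beta)/2},$$

which is (b).

*Case 2: $\theta=0$.* We split the classical chain of [10] into two parts. Number the equations

$$\xi_1=R/\sqrt{N+1},\quad\xi_2=\xi_1,\quad\dots,\quad\xi_{N+1}=\xi_N$$

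from $1$ to $N+1$. Let $T_+$ and $T_-$ be the projections onto the solution sets of the odd-numbered and even-numbered equations. They are $0$-sectorial by Proposition 2(4), and they fix $p=\frac R{\sqrt{N+1}}\sum_{j=1}^{N+1}e_j$. Equations of equal parity involve disjoint coordinates, so (a) holds. If $\xi_{N+1}=0$, Cauchy–Schwarz gives

$$2r(x)^2=\Big(\xi_1-\frac R{\sqrt{N+1}}\Big)^2+\frac12\sum_{j=2}^{N+1}(\xi_j-\xi_{j-1})^2\ge\frac{R^2}{2(N+1)^2}.$$

Thus $r(x)\ge R/(4N)$, which is (b). □

For $z_1=0$ and $f\equiv0$ we have $R_p=\|p\|$. For two mappings, Algorithm 3 with $J_k=J$ computes every $r(x_k)$, so it can return the best iterate. Theorems 1 and 2 therefore show that the minimax residual of $\theta$-sectorial pairs has exact order $RN^{-(1-\theta/\pi)}$. There is no conflict with Theorem 1(3), because the pair in Theorem 2 depends on $N$.

## 4. Application to Convex Bilevel Optimization Problems

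We return to (1) and (2) under the following assumptions.

- **(A1)** $\mathcal F$ and $\sigma$ are as in Proposition 1.
- **(A2)** Each $\phi_i$ is convex with an $L_i$-Lipschitz gradient, each $\psi_i$ is proper, convex and lower semicontinuous, and $0<\lambda_i\le2/L_i$.
- **(A3)** The problems (2) have a common solution.

The case $n=2$ is the problem of [6, Theorem 2].

> **Algorithm 4** Fractional Inertial Viscosity Method for Bilevel Problems
>
> Run Algorithm 3 with $J_k=J=\{1,\dots,n\}$, $w_i=1/n$, the constant $\gamma$ of Proposition 1, and
> $$T_i=\operatorname{prox}_{\lambda_i\psi_i}(I-\lambda_i\nabla\phi_i),\qquad f=I-\sigma\nabla\mathcal F,\qquad\theta=\max_i\arcsin\tfrac{\sqrt{\lambda_iL_i}}2.$$

**Theorem 3.** *Under (A1)–(A3), the sequence $\{x_k\}$ of Algorithm 4 and each sequence $\{T_ix_k\}$ converge strongly to the unique solution $x^\star$ of (1). Moreover,*

$$\min_{N/2\le k\le N}\ \sum_{i=1}^n\Big[(\phi_i+\psi_i)(T_ix_k)-\min(\phi_i+\psi_i)+\|x_k-T_ix_k\|^2\Big]=o\big(N^{-2(1-\theta/\pi)}\big).$$

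*In particular, the rate is $o(N^{-3/2})$ for all admissible steps, and $o(N^{-5/3})$ for $\lambda_i=1/L_i$.*

**Proof.** We have $\operatorname{Fix}(T_i)=\arg\min(\phi_i+\psi_i)$, and $T_i$ is $\theta$-sectorial by Proposition 2(3). Theorem 1 gives $x_k\to x^\star=P_\Gamma f(x^\star)$, and hence $T_ix_k\to x^\star$. By (5), $\langle\nabla\mathcal F(x^\star),x-x^\star\rangle\ge0$ on $\Gamma$. So $x^\star$ solves (1), and it is the only solution by strong convexity.

Put $G_i=I-T_i$. From (6) and $G_ix-\lambda_i\nabla\phi_i(x)\in\lambda_i\partial\psi_i(T_ix)$, we obtain

$$\lambda_i\big[(\phi_i+\psi_i)(T_ix)-(\phi_i+\psi_i)(x^\star)\big]\le\langle G_ix,T_ix-x^\star\rangle+\tfrac{\lambda_iL_i}2\|G_ix\|^2\le\langle G_ix,x-x^\star\rangle.$$

Together with (9), this bounds the sum in the statement by a constant multiple of $\Delta_{x^\star}(x_k)$. Theorem 1(3) gives the rate. Finally, $\theta\le\pi/4$ for all admissible steps, and $\theta=\pi/6$ when $\lambda_i=1/L_i$. □

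**Remark 1.** Like the method of [6], Algorithm 4 uses the inner problems only through the operators $T_i$. If gradients and proximity operators may be called separately, the problems (2) can be coupled in a product space, where FISTA [11] gives inner gaps $O(N^{-2})$. Theorem 3 does not improve that order. Also, Theorem 2 concerns the whole $\theta$-sectorial class, and we do not claim that $5/3$ is optimal for the forward–backward subclass.

**Remark 2.** The inner problems need not be minimization problems. Suppose they are variational inequalities $0\in\partial\psi_i(x)+M_ix$ with a common solution, where the $M_i$ have angle $\theta<\pi/2$ and may be nonsymmetric. By Proposition 2(5), Theorem 1 applies to their resolvents. It gives strong convergence to the minimizer of $\mathcal F$ over the common solutions, with best-iterate residual $o(N^{-(1-\theta/\pi)})$.

## 5. Conclusions

We obtained the strong convergence conclusion of [6], for a new algorithm and without the NST\*-condition, together with an explicit rate. For $\theta$-sectorial families with a common fixed point, the best-iterate residual exponent is $1-\theta/\pi$. In infinite dimensions, this exponent is optimal for deterministic methods that only evaluate the mappings.

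The algorithm needs $\theta$ and $\gamma$ as inputs and stores its past iterates. Its constants have not been optimized, and we report no numerical experiments. It remains open whether the same exponent can be attained at the last iterate, with bounded memory, or without knowledge of $\theta$.
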